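\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Doubly-Robust Risk Ratios:\\ Proving Asymptotic Normality via a Product Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Risk Ratio (RR) compares the mean outcomes of a population with and without treatment. For observational data, Boughdiri, Josse and Scornet recommend estimating it by a ratio of cross-fitted augmented inverse propensity weighting estimators (RR-AIPW), and their main result is the asymptotic normality of this ratio. We prove that result in about one page. The AIPW score differs from the potential outcome by a product of two conditionally independent factors, one of which is bounded. This identity gives a single second-moment inequality that controls the whole effect of nuisance estimation. The scalar Central Limit Theorem then finishes the proof. Outcomes need only be square integrable, as in the original statement, whereas the original proof also assumes a bounded conditional variance. Confidence intervals and a limit theorem for the one-step estimator follow as short corollaries.
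\end{abstract}

\section{Introduction}

\paragraph{Risk Ratio estimation in observational data.}
A treatment that lowers the probability of a rare event can have a small absolute effect and a large relative one, which is why clinical studies often report the Risk Ratio. When treatment is not randomized, both terms of the ratio must be adjusted for confounding. Augmented Inverse Propensity Weighting \citep[AIPW,][]{RRZ} does so by combining a propensity score with a response surface. \citet{BJS} compare several RR estimators and recommend the ratio of two cross-fitted AIPW estimators. Their Proposition~3.13 states that it is asymptotically normal when outcomes are square integrable, the nuisance estimators are consistent, and the product of their errors is $o(n^{-1/2})$.

\paragraph{The existing proof.}
That proof splits the difference between the estimator and its oracle version into three sums per arm and fold, each with its own calculation. It then compares the estimated ratio with the oracle ratio. Finally, it treats the oracle ratio with a three-dimensional M-estimation theorem. The bound on one of the three sums uses $\Var(Y\mid X)\le\sigma^2$, a hypothesis absent from the proposition.

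\paragraph{Contributions.}
In Section~\ref{sec:identity}, we write the AIPW score as the potential outcome plus a product, and deduce one inequality for fixed nuisance functions (Lemma~\ref{lem:key}). In Section~\ref{sec:estimators}, we obtain from it the asymptotic normality of RR-AIPW at full strength (Theorem~\ref{thm:main}). The proof $(i)$ bounds the error of each fold in one piece, $(ii)$ uses no von Mises expansion, empirical process lemma, M-estimation or delta method, and $(iii)$ adds no condition on the outcomes. It is contained entirely in Appendices~\ref{app:lemma} and~\ref{app:main}. The corollaries on confidence intervals and on the one-step estimator play no role in it.

\paragraph{Related work - Proofs for cross-fitted AIPW.}
Conditioning on a training sample to freeze the nuisance estimators is a standard device \citep{Schick,DML}. The three-sum argument is that of \citet{Wager} for the Risk Difference. The treatment effect theorem of \citet{DML} and the finite-sample theorem of \citet{CNS} both assume a bounded conditional variance. \citet{MKH} study RR-AIPW with the delta method, in trials with binary outcomes and known treatment probabilities.

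The closest argument, and the shortest we know, is the one reviewed by \citet[Section~4]{Kennedy}. It separates an empirical process term from a bias term, and bounds the former by a lemma that requires $L^2$ convergence of the estimated score. To reach the theorem along that route, one must also compute the bias, verify this convergence for outcomes that are merely square integrable, and pass to the ratio. We control the same two quantities, the mean and the norm of the score error, but read both from one identity and combine them in one line. Our gain over that route is one of economy, and the ingredients are classical. In particular, the product identity is a textbook way to check double robustness at the population level \citep[Chapter~13]{Tsiatis}; see also \citet[Theorem~12.1]{Ding}. Reducing a ratio to a linear contrast goes back at least to \citet{Fieller}.

\section{A Classical Identity for the AIPW Score}
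\label{sec:identity}

\paragraph{Problem setting.}
An individual has covariates $X\in\mathbb{R}^p$, a treatment $T\in\{0,1\}$ and potential outcomes $Y^{(0)},Y^{(1)}$. We observe $(X_i,T_i,Y_i)_{1\le i\le n}$. For $t\in\{0,1\}$, set
\[
\psi_t=\E[Y^{(t)}],\qquad e_t(X)=\Prob(T=t\mid X),\qquad \mu_t(X)=\E[Y^{(t)}\mid X],\qquad \varepsilon_t=Y^{(t)}-\mu_t(X).
\]
The target is the Risk Ratio $\tau=\psi_1/\psi_0$. We write $P$ for the law of one individual and $\|f\|=(\int f^2\,dP)^{1/2}$. If $f$ is fitted on data, $\|f\|$ is therefore random. The next two assumptions are those of \citet{BJS}.

\begin{assumption}[\textbf{Identifiability}]\label{a:ident}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \textbf{Unconfoundedness:} $(Y^{(0)},Y^{(1)})\indep T\mid X$.
\item \textbf{Overlap:} $\eta\le e_1(X)\le 1-\eta$ almost surely, for some $\eta\in(0,1/2]$.
\item \textbf{SUTVA:} $Y=Y^{(T)}$.
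\item \textbf{Sampling:} the $n$ individuals are independent with common law $P$.
\end{enumerate}
\end{assumption}

\begin{assumption}[\textbf{Outcomes}]\label{a:outcome}
The second moments of $Y^{(0)}$ and $Y^{(1)}$ are finite, and $\psi_0>0$.
\end{assumption}

\begin{definition}[\textbf{AIPW score}]\label{def:score}
For a square integrable $m:\mathbb{R}^p\to\mathbb{R}$ and a measurable $q:\mathbb{R}^p\to[\eta,1-\eta]$, let
\[
\Gamma_t(m,q)=m(X)+\ind_{T=t}\,\frac{Y-m(X)}{q(X)}.
\]
The oracle score is $\Gamma_t^\star=\Gamma_t(\mu_t,e_t)$. A further subscript $i$ denotes evaluation on individual $i$.
\end{definition}

Since $\ind_{T=t}Y=\ind_{T=t}Y^{(t)}$, we have the product identity
\begin{equation}\label{eq:product}
\Gamma_t(m,q)=Y^{(t)}+W_q\,\bigl(Y^{(t)}-m(X)\bigr),\qquad W_q=\frac{\ind_{T=t}}{q(X)}-1 .
\end{equation}
Each nuisance function appears in only one factor. The factors are independent given $X$, which determines the mean of the score. The first factor is bounded, which makes the score continuous in $L^2$. The following inequality combines these two facts.

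\begin{lemma}[\textbf{Distance to the oracle}]\label{lem:key}
Let Assumptions~\ref{a:ident} and~\ref{a:outcome} hold, and fix $t\in\{0,1\}$. Then $\Gamma_t^\star$ is square integrable with mean $\psi_t$. For nonrandom $m,q$ as in Definition~\ref{def:score}, put
\[
\Delta=\Gamma_t(m,q)-\Gamma_t^\star,\qquad a=\|m-\mu_t\|,\qquad b=\|q-e_t\|.
\]
For every $\mathcal I\subseteq\{1,\dots,n\}$,
\begin{equation}\label{eq:key}
\E\Bigl[\Bigl(\frac1{\sqrt n}\sum_{i\in\mathcal I}\Delta_i\Bigr)^2\Bigr]
\;\le\;\|\Delta\|^2+n(\E\Delta)^2
\;\le\;\eta^{-4}\bigl(a+\omega_t(b)+\sqrt n\,ab\bigr)^2,
\end{equation}
where $\omega_t(b)=\bigl(b+\E[\varepsilon_t^2\ind_{b\varepsilon_t^2>1}]\bigr)^{1/2}$ tends to $0$ as $b\to0$.
\end{lemma}

No rate is needed for $\omega_t$, because it is not multiplied by $\sqrt n$. This is why two moments of the outcomes suffice.

\section{Cross-Fitted Risk Ratio Estimators}
\label{sec:estimators}

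Fix $K\ge2$ and a partition $\mathcal I_1,\dots,\mathcal I_K$ of $\{1,\dots,n\}$, chosen independently of the data. The folds may have any sizes. From the observations outside $\mathcal I_k$, build square integrable estimators $\hat\mu_t^{-k}$ of $\mu_t$ and an estimator $\hat e_1^{-k}$ of $e_1$ with values in $[\eta,1-\eta]$. Set $\hat e_0^{-k}=1-\hat e_1^{-k}$, and denote the errors by
\[
a_{t,k}=\|\hat\mu_t^{-k}-\mu_t\|,\qquad b_k=\|\hat e_1^{-k}-e_1\|=\|\hat e_0^{-k}-e_0\|.
\]

\begin{assumption}[\textbf{Nuisance errors}]\label{a:rates}
For all $t$ and $k$, the quantities $a_{t,k}$, $b_k$ and $\sqrt n\,a_{t,k}b_k$ tend to $0$ in probability.
\end{assumption}

\citet{BJS} require $\E[a_{t,k}^2]\to0$, $\E[b_k^2]\to0$ and $n\,\E[a_{t,k}^2]\,\E[b_k^2]\to0$. These conditions imply Assumption~\ref{a:rates} by Markov's inequality, since $\E[a_{t,k}b_k]^2\le\E[a_{t,k}^2]\,\E[b_k^2]$.

\subsection{Ratio of AIPW estimators (RR-AIPW)}

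\begin{definition}[\textbf{Cross-fitted RR-AIPW}]
For $i\in\mathcal I_k$, let $\hat\Gamma_{t,i}=\Gamma_{t,i}(\hat\mu_t^{-k},\hat e_t^{-k})$. The RR-AIPW estimator is
\[
\hat\tau=\frac{\hat\psi_1}{\hat\psi_0},\qquad\text{where}\quad \hat\psi_t=\frac1n\sum_{i=1}^n\hat\Gamma_{t,i}.
\]
Here and below, an estimator is set to $0$ when its denominator vanishes.
\end{definition}

\begin{theorem}[\textbf{Asymptotic normality of RR-AIPW}]\label{thm:main}
Under Assumptions~\ref{a:ident}, \ref{a:outcome} and~\ref{a:rates},
\[
\sqrt n\,(\hat\tau-\tau)\stackrel{d}{\longrightarrow}\mathcal N(0,V),
\]
where
\begin{equation}\label{eq:V}
\psi_0^2\,V=\Var\bigl(\mu_1(X)-\tau\mu_0(X)\bigr)
+\E\Bigl[\frac{\Var(Y^{(1)}\mid X)}{e_1(X)}\Bigr]
+\tau^2\,\E\Bigl[\frac{\Var(Y^{(0)}\mid X)}{e_0(X)}\Bigr].
\end{equation}
\end{theorem}

When $\psi_1\ne0$, dividing \eqref{eq:V} by $\psi_1^2$ gives the formula of \citet{BJS},
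\[
\frac{V}{\tau^2}=\Var\Bigl(\frac{\mu_1(X)}{\psi_1}-\frac{\mu_0(X)}{\psi_0}\Bigr)
+\sum_{t\in\{0,1\}}\E\Bigl[\frac{\Var(Y^{(t)}\mid X)}{e_t(X)\,\psi_t^2}\Bigr].
\]
Theorem~\ref{thm:main} thus contains their Proposition~3.13. As in their proofs, $K$ is fixed, and ``asymptotically unbiased'' means that the limit law is centered. Both conventions are needed for the statement to be true (Appendix~\ref{app:examples}).

\subsection{Confidence intervals (CI)}

Lemma~\ref{lem:key} also controls the empirical variance of the scores, with no fourth moment.

\begin{corollary}[\textbf{Variance estimation}]\label{cor:ci}
Under the assumptions of Theorem~\ref{thm:main},
\[
\hat V=\frac1{n\hat\psi_0^2}\sum_{i=1}^n\bigl(\hat\Gamma_{1,i}-\hat\tau\,\hat\Gamma_{0,i}\bigr)^2\stackrel{p}{\longrightarrow}V.
\]
If $V>0$, the interval $[\hat\tau\pm z_{1-\alpha/2}(\hat V/n)^{1/2}]$ has asymptotic coverage $1-\alpha$, where $z_u$ is the standard normal quantile of order $u$.
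\end{corollary}

\subsection{One-step estimator (RR-OS)}

The second doubly-robust estimator of \citet{BJS} corrects the ratio of the two G-formula estimators.

\begin{definition}[\textbf{Cross-fitted RR-OS}]
With $\hat g_t=n^{-1}\sum_k\sum_{i\in\mathcal I_k}\hat\mu_t^{-k}(X_i)$, let
\[
\hat\tau_{\mathrm{OS}}=\frac{\hat g_1}{\hat g_0}\Bigl(1-\frac{\hat\psi_0}{\hat g_0}\Bigr)+\frac{\hat\psi_1}{\hat g_0}.
\]
\end{definition}

When $\hat g_0\hat\psi_0\neq0$, substituting $\hat\psi_1=\hat\tau\hat\psi_0$ gives
\begin{equation}\label{eq:os}
\hat\tau_{\mathrm{OS}}-\hat\tau=\frac{(\hat g_0-\hat\psi_0)(\hat g_1-\hat\tau\hat g_0)}{\hat g_0^2},
\end{equation}
so RR-OS needs no expansion of its own.

\begin{corollary}[\textbf{Asymptotic normality of RR-OS}]\label{cor:os}
Let $\beta=\max_k|\int(\hat\mu_0^{-k}-\mu_0)\,dP|$ and $\bar a=\max_k a_{1,k}$. If the assumptions of Theorem~\ref{thm:main} hold and $\beta(\beta+\bar a)=o_p(n^{-1/2})$, then $\sqrt n(\hat\tau_{\mathrm{OS}}-\tau)\stackrel{d}{\to}\mathcal N(0,V)$.
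\end{corollary}

The extra condition holds if $\beta=o_p(n^{-1/4})$ and $\bar a\max_k a_{0,k}=o_p(n^{-1/2})$. These are the two additional rates in Proposition~3.11 of \citet{BJS}, taken conditionally on the training data and over all pairs of folds. Our hypotheses differ from the printed ones in this respect, and also in requiring consistent nuisance estimators. Without consistency the conclusion can fail (Appendix~\ref{app:examples}).

\section{Conclusion}

Once the AIPW score is written around the potential outcome, the effect of nuisance estimation on a fold is bounded by the second moment of one i.i.d.\ sum. This proves the asymptotic normality of RR-AIPW under the moment conditions with which it was stated, and it justifies the usual confidence interval. The argument relies on a fixed number of folds and on propensity scores bounded away from $0$ and $1$. We have not addressed weak overlap.

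\begin{thebibliography}{99}

\bibitem[Boughdiri et~al.(2025)]{BJS}
A.~Boughdiri, J.~Josse and E.~Scornet.
Quantifying treatment effects: estimating risk ratios via observational studies.
\emph{International Conference on Machine Learning}, 2025. arXiv:2410.12333.

\bibitem[Chernozhukov et~al.(2018)]{DML}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins.
Double/debiased machine learning for treatment and structural parameters.
\emph{The Econometrics Journal}, 21(1):C1--C68, 2018.

\bibitem[Chernozhukov et~al.(2023)]{CNS}
V.~Chernozhukov, W.~K. Newey and R.~Singh.
A simple and general debiased machine learning theorem with finite-sample guarantees.
\emph{Biometrika}, 110(1):257--264, 2023. arXiv:2105.15197.

\bibitem[Ding(2023)]{Ding}
P.~Ding. \emph{A First Course in Causal Inference}. arXiv:2305.18793, 2023.

\bibitem[Fieller(1954)]{Fieller}
E.~C. Fieller. Some problems in interval estimation.
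\emph{Journal of the Royal Statistical Society, Series B}, 16(2):175--185, 1954.

\bibitem[Kennedy(2022)]{Kennedy}
E.~H. Kennedy. Semiparametric doubly robust targeted double machine learning: a review.
arXiv:2203.06469, 2022.

\bibitem[Mezger et~al.(2026)]{MKH}
V.~Mezger, N.~Kr\"uger and G.~Hahn.
Integration of external predictions for efficient estimation of the risk ratio.
arXiv:2610.00769, 2026.

\bibitem[Robins et~al.(1994)]{RRZ}
J.~M. Robins, A.~Rotnitzky and L.~P. Zhao.
Estimation of regression coefficients when some regressors are not always observed.
\emph{Journal of the American Statistical Association}, 89(427):846--866, 1994.

\bibitem[Schick(1986)]{Schick}
A.~Schick. On asymptotically efficient estimation in semiparametric models.
\emph{The Annals of Statistics}, 14(3):1139--1151, 1986.

\bibitem[Tsiatis(2006)]{Tsiatis}
A.~A. Tsiatis. \emph{Semiparametric Theory and Missing Data}. Springer, 2006.

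\bibitem[Wager(2020)]{Wager}
S.~Wager. \emph{STATS 361: Causal Inference}. Lecture notes, Stanford University, 2020.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Section~\ref{sec:identity}}
\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We omit the argument $X$. By \eqref{eq:product} and $|W_q|\le1/\eta$, all scores are square integrable. The two factors in \eqref{eq:product} are independent given $X$, so the Cauchy--Schwarz inequality gives
\[
\bigl|\E\,\Gamma_t(m,q)-\psi_t\bigr|=\Bigl|\E\Bigl[\frac{e_t-q}{q}\,(\mu_t-m)\Bigr]\Bigr|\le\frac{ab}{\eta}.
\]
In particular $\E\,\Gamma_t^\star=\psi_t$, and hence $|\E\Delta|\le ab/\eta$. Again by \eqref{eq:product},
\[
\|\Delta\|=\bigl\|W_q(\mu_t-m)+(W_q-W_{e_t})\,\varepsilon_t\bigr\|\le\frac a\eta+\frac{\|(q-e_t)\,\varepsilon_t\|}{\eta^2}.
\]
The last norm is at most $\omega_t(b)$. This is clear if $b=0$, and otherwise follows by taking expectations in
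\[
(q-e_t)^2\varepsilon_t^2\le(q-e_t)^2/b+\varepsilon_t^2\ind_{b\varepsilon_t^2>1}.
\]
Since $\eta\le1$, these bounds give the second inequality in \eqref{eq:key}. The first holds because its left-hand side equals $n^{-1}|\mathcal I|\Var(\Delta)+n^{-1}|\mathcal I|^2(\E\Delta)^2$. Finally, $\omega_t(b)\to0$ as $b\to0$ by dominated convergence.
\end{proof}

\subsection{Proofs of Section~\ref{sec:estimators}}

\subsubsection{Ratio of AIPW estimators}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Reduction to the oracle.}
Fix $t$ and $k$, and condition on the partition and on the data outside $\mathcal I_k$. The functions $\hat\mu_t^{-k}$ and $\hat e_t^{-k}$ are then fixed, and the individuals in $\mathcal I_k$ are still i.i.d.\ with law $P$. Thus \eqref{eq:key} applies conditionally, with $a=a_{t,k}$ and $b=b_k$. Its right-hand side, denoted $B_{t,k}$, tends to $0$ in probability by Assumption~\ref{a:rates}. For every $x>0$, Markov's inequality and bounded convergence give
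\begin{equation}\label{eq:markov}
\Prob\Bigl(\Bigl|\frac1{\sqrt n}\sum_{i\in\mathcal I_k}(\hat\Gamma_{t,i}-\Gamma^\star_{t,i})\Bigr|>x\Bigr)\le\E\bigl[\min(1,B_{t,k}/x^2)\bigr]\longrightarrow0.
\end{equation}
Adding the $K$ folds, $\hat\psi_t=n^{-1}\sum_{i}\Gamma^\star_{t,i}+o_p(n^{-1/2})$. By the law of large numbers, $\hat\psi_0\to\psi_0>0$ in probability.

\smallskip\noindent\textbf{Limit law.}
The variable $H=\Gamma_1^\star-\tau\Gamma_0^\star$ is square integrable, with mean $\psi_1-\tau\psi_0=0$. On the event $\hat\psi_0\ne0$, whose probability tends to $1$,
\[
\sqrt n\,(\hat\tau-\tau)=\frac{\sqrt n\,(\hat\psi_1-\tau\hat\psi_0)}{\hat\psi_0}
=\frac{n^{-1/2}\sum_{i}H_i+o_p(1)}{\psi_0+o_p(1)}.
\]
By the Central Limit Theorem and Slutsky's lemma, this converges in law to $\mathcal N(0,\Var(H)/\psi_0^2)$.

\smallskip\noindent\textbf{Variance.}
By Definition~\ref{def:score},
\[
H=\bigl(\mu_1(X)-\tau\mu_0(X)\bigr)+\frac{\ind_{T=1}\,\varepsilon_1}{e_1(X)}-\tau\,\frac{\ind_{T=0}\,\varepsilon_0}{e_0(X)}.
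\]
By unconfoundedness, given $X$, the variable $\ind_{T=t}\varepsilon_t/e_t(X)$ has mean $0$ and second moment $\Var(Y^{(t)}\mid X)/e_t(X)$. Moreover, the last two terms of $H$ have product $0$. The three terms are therefore uncorrelated, and $\Var(H)$ is the right-hand side of \eqref{eq:V}.
\end{proof}

\subsubsection{Confidence intervals}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
Write $\|u\|_n^2=n^{-1}\sum_iu_i^2$. By \eqref{eq:key}, the contribution of fold $k$ to $\|\hat\Gamma_t-\Gamma_t^\star\|_n^2$ has conditional mean at most $B_{t,k}$. Arguing as in \eqref{eq:markov}, $\|\hat\Gamma_t-\Gamma_t^\star\|_n=o_p(1)$. Since $\|\Gamma_0^\star\|_n=O_p(1)$,
\[
\|\hat\Gamma_1-\hat\tau\hat\Gamma_0-H\|_n\le\|\hat\Gamma_1-\Gamma_1^\star\|_n+|\hat\tau|\,\|\hat\Gamma_0-\Gamma_0^\star\|_n+|\hat\tau-\tau|\,\|\Gamma_0^\star\|_n=o_p(1).
\]
The law of large numbers gives $\|H\|_n^2\to\psi_0^2V$, so $\hat V\to V$ in probability. The coverage follows from Slutsky's lemma.
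\end{proof}

\subsubsection{One-step estimator}

\begin{proof}[Proof of Corollary~\ref{cor:os}]
Under the same conditioning, the contribution of fold $k$ to $\hat g_t$ has variance at most $\|\hat\mu_t^{-k}\|^2/n=O_p(1/n)$. By Chebyshev's inequality,
\[
\hat g_t-\psi_t=\sum_{k=1}^K\frac{|\mathcal I_k|}{n}\int(\hat\mu_t^{-k}-\mu_t)\,dP+O_p(n^{-1/2}).
\]
The sum is bounded in absolute value by $\beta$ for $t=0$ and by $\bar a$ for $t=1$. Both bounds are $o_p(1)$, so $\hat g_0\to\psi_0$ in probability. By Appendix~\ref{app:main}, $\hat\psi_0-\psi_0$ and $\hat\tau-\tau$ are $O_p(n^{-1/2})$. Hence
\[
|\hat g_0-\hat\psi_0|\le\beta+O_p(n^{-1/2}),\qquad|\hat g_1-\hat\tau\hat g_0|\le\bar a+|\tau|\beta+O_p(n^{-1/2}).
\]
The product is $o_p(n^{-1/2})$, and the result follows from \eqref{eq:os} and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Examples on the scope of the statements}
\label{app:examples}

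In all three examples, $X$ is constant and $T$ is a fair coin independent of the potential outcomes.

\paragraph{The estimator need not have a mean.}
Take $Y^{(1)}=1$, $Y^{(0)}\sim\mathcal N(1,1)$ and the true nuisance functions. Then $\hat\tau=1/\hat\psi_0$. Given any treatment vector with at least one control, $\hat\psi_0$ is a nondegenerate Gaussian variable. Thus $\E|\hat\tau|=\infty$ for all $n$, and asymptotic unbiasedness cannot mean $\E\hat\tau\to\tau$.

\paragraph{The number of folds cannot be arbitrary.}
Take $Y^{(0)}=Y^{(1)}=1$ and $n$ folds of size one. Use the true $e_1$ and $\mu_0$, and let $\hat\mu_1^{-i}=1+n^{-1/4}\prod_{j\ne i}(1-2T_j)$. Then $a_{1,i}=n^{-1/4}$ and $a_{0,i}=b_i=0$, so all error conditions hold. However, \eqref{eq:product} gives $\hat\tau=1+n^{-1/4}\prod_{j}(1-2T_j)$, so $\sqrt n\,|\hat\tau-\tau|=n^{1/4}$.

\paragraph{RR-OS needs a consistency condition.}
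Take $Y^{(0)}=1$, $Y^{(1)}\sim\mathrm{Bernoulli}(1/2)$, the true response surfaces and $\hat e_1^{-k}=\eta=1/4$. Then $a_{t,k}=\beta=0$, so the rate condition on $\beta$ and all product conditions hold. However, $\hat\tau_{\mathrm{OS}}=\frac12+\frac4n\sum_iT_i(Y_i-\frac12)$ has asymptotic variance $2$, while $V=1/2$.

\end{document}
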